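\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ephi}{\epsilon_\varPhi}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{A Conditional Complexity Dichotomy for Mini-Batch Risk-Averse Control with Linear Features and Covered Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted control of a large finite Markov system whose risk is measured by a fixed polyhedral mini-batch transition risk mapping. The system can be simulated from states already seen, and its optimal value function is approximated by linear features. All transitions between distinct states are dominated by a bounded multiple of one unknown distribution. We show that the complexity of this problem depends on whether the base measure of risk is strictly monotone. If it is, as when the expected value has any positive weight, then the optimal value and a good control at a given state can be computed in polynomial time for every discount factor. The error is proportional to the approximation error times the effective horizon. If it is not, as for the maximum of two successors, then a polynomial algorithm would learn DNF formulas and intersections of low-weight halfspaces in polynomial time. This holds even with two controls and exact features. The obstacle is computational: polynomially many simulator calls suffice for every mapping in the class.
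\end{abstract}

\section{Introduction}

We study a Markov decision process with a finite but very large state space $\Xc$ and a finite control set $\Uc$. Control $u$ applied at state $i$ costs $c(i,u)\in[0,1]$ and leads to state $j$ with probability $P_{ij}(u)$. We write $P_i(u)$ for this distribution and call a transition with $j\ne i$ a \emph{jump}. Costs are discounted by $\alpha\in(0,1)$, and $H=1/(1-\alpha)$ is the effective horizon. Policies are compared by a Markov risk measure \cite{Ru}, in which a coherent transition risk mapping replaces the expectation over the next state.

To make such models learnable, Ruszczy\'nski and Yang \cite{RY} combined value function approximation with \emph{mini-batch} mappings. These apply a base measure of risk to $N$ independent successors and average the result; see also \cite{DR}. They proved that projected evaluation of a fixed policy converges if $\alpha\sqrt{1+\varkappa}<1$, where $\varkappa$ measures the distortion of the probabilities. Conditions of this kind go back to \cite{TMX,KR}, and they allow little risk aversion when $\alpha$ is close to one. For the control problem, \cite{RY} gives a heuristic. Later work bounds regret under a structural assumption on the risk-adjusted transitions \cite{RZ} and experiments with deep Q-learning \cite{PR}. Behind this work lies a basic question. For which mappings can a good control be computed efficiently, if the features are only known to approximate the optimal value function?

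Some restriction on the dynamics is needed. Without one, finite-horizon problems with exact features can require exponentially many simulator calls \cite{WSG}. With two controls they still admit no polynomial algorithm unless $\mathrm{NP}=\mathrm{RP}$ \cite{KLLM}. We assume that all jumps are dominated by a multiple of one unknown distribution. This is pushforward coverability \cite{XJ,AFK}, with self-transitions exempted. Under pushforward coverability, \cite{MFR} gives a risk-neutral method that relies on an optimization oracle and needs either an action gap or realizability of the values of all policies. The risk-neutral method of \cite{SS} needs only the optimal value function, but it must be given a small set of states whose features have all others in their convex hull.

We answer the question in this model, with a simulator that can be called at states already seen, for every fixed polyhedral base measure (Theorem~\ref{t:main}).
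\begin{itemize}
\item If the base measure is strictly monotone, the problem can be solved in polynomial time, up to an error of $3H$ times the approximation error. There is no condition on $\alpha$, no action gap, and no closure assumption on the features.
\item Otherwise, a polynomial algorithm would yield a polynomial PAC learning algorithm for DNF formulas and for intersections of low-weight halfspaces. Such a learner does not exist under any one of several standard assumptions \cite{KS,DSS,DV}.
\end{itemize}
Consider the mixture from \cite{RY} that gives weight $\gamma$ to the maximum of two successors and weight $1-\gamma$ to the expected value. In our model it is tractable for every fixed rational $\gamma<1$, and conditionally intractable for $\gamma=1$. Strict monotonicity is known to matter for the time consistency of optimal policies \cite{Sh}. We are not aware of an earlier link to computational complexity.

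Several ingredients are borrowed. Linear programs with constraints at selected states come from \cite{dFVR,LBS,SS}, and enlarging a core set of states by tests along simulated paths is used in \cite{MFR}. Hidden chains of good states are a standard source of lower bounds \cite{KLS}. Simulating a system with its unreached payoffs deleted is an idea of \cite{KLLM}, and other computational barriers to exploration appear in \cite{GMR,RF}. The passage from a test to a learner is standard \cite{Va,Sc}. Two arguments are new. The first shows that, under strict monotonicity, a \emph{linear} test and paths of logarithmic length control the \emph{nonlinear} risk. The second constructs a stopping problem whose exactly linear value function is sustained by costs that are hard to find.

Section~\ref{s:model} specifies the computational problem. Section~\ref{s:mini} collects the properties of mini-batch mappings and states the dichotomy. Section~\ref{s:alg} develops the algorithm, and Section~\ref{s:hard} proves hardness.

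\section{Markov Risk Measures and the Simulation Model}\label{s:model}

A transition risk mapping $\sigma(P,v)$ assigns a number to a distribution $P$ on $\Xc$ and a function $v:\Xc\to\Rb$. Our mappings are \emph{coherent} in $v$: convex, monotone, positively homogeneous, and translation equivariant. The optimal value function solves
\begin{equation}\label{dp}
v^*(i)=\min_{u\in\Uc}q^*(i,u),\qquad q^*(i,u)=c(i,u)+\alpha\,\sigma\big(P_i(u),v^*\big);
\end{equation}
see \cite{Ru}. The operator in \eqref{dp} is a monotone $\alpha$-contraction in the maximum norm. The solution is therefore unique, and $0\le v^*\le q^*\le H$.

Each state has a row vector of features $\varPhi_i\in\mathbb{Q}^M$ whose first coordinate is 1. Put
\[
\Fc=\{i\mapsto\varPhi_i\theta:\theta\in\Rb^M\},\qquad \ephi=\min_{f\in\Fc}\|f-v^*\|_\infty .
\]
The algorithm is given a state $i_0$ and its features. It may call the simulator with any state $i$ that it has seen and any control $u$. The call returns $c(i,u)$, an independent successor $j\sim P_i(u)$, and $\varPhi_j$. Each state, cost, and feature value, and also $\alpha$, is written with at most $b$ bits, so that $|\Xc|\le2^b$.

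We assume that \emph{jumps are covered}: for a known $C\ge1$ and an unknown distribution $\mu$,
\begin{equation}\label{cover}
P_{ij}(u)\le C\mu_j\qquad\text{for all $u$ and all $j\ne i$}.
\end{equation}
This holds, for example, if the destination of every jump is drawn from a mixture of $C$ fixed distributions, with weights depending on $(i,u)$.

Given $\varepsilon,\delta\in(0,1)$, the \emph{local control problem} asks for a number $\hat v$ and a control $\hat u$ such that, with probability at least $1-\delta$,
\begin{equation}\label{goal}
\hat v-\varLambda\le v^*(i_0)\le q^*(i_0,\hat u)\le\hat v+\varLambda,\qquad \varLambda=3H\ephi+\varepsilon .
\end{equation}
The value of $\ephi$ is not given. \emph{Polynomial} means polynomial in $M$, $|\Uc|$, $C$, $H$, $b$, $1/\varepsilon$, and $\ln(1/\delta)$. The degree may depend on the mapping $\sigma$.

\begin{remark}
A solver for this problem also provides a policy. Run it with failure probability $2^{-b}\delta$ whenever a new state is met, and store the control. With probability at least $1-\delta$, the resulting stationary policy $\pi$ satisfies $q^*(i,\pi(i))\le v^*(i)+2\varLambda$ for all $i$. By contraction, its risk is then at most $v^*+2H\varLambda$.
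\end{remark}

We use one statistical fact. For a fixed function $Z$, the sets $\{j:f(j)<Z(j)\}$, $f\in\Fc$, have VC dimension at most $M$ \cite{WD}. By \cite{VC}, an independent sample of size
\begin{equation}\label{vc}
K\ge c_0\,\zeta^{-2}\big(M\ln(2/\zeta)+\ln(2/\delta')\big)
\end{equation}
estimates the probabilities of all these sets within $\zeta$, with probability at least $1-\delta'$. Here $c_0\geq2$ is an absolute constant. The same holds if a fixed point is deleted from every set.

\section{Mini-Batch Mappings and Strict Monotonicity}\label{s:mini}

Fix a batch size $N$ and a finite, permutation-invariant set $\Ac\subset\Rb^N$ of rational probability vectors. The \emph{polyhedral base measure} and its mini-batch mapping are
\begin{equation}\label{mb}
\varrho(x)=\max_{a\in\Ac}\langle a,x\rangle,\qquad
\sigma(P,v)=\Eb\,\varrho\big(v(j^1),\dots,v(j^N)\big),
\end{equation}
where $j^1,\dots,j^N$ are independent with distribution $P$. With $e_1$ denoting a unit vector, define
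\[
\lambda=N\min_{a\in\Ac}\min_m a_m=-N\varrho(-e_1)\in[0,1].
\]
We call $\varrho$ \emph{strictly monotone} if $x\le y$ and $x\ne y$ imply $\varrho(x)<\varrho(y)$. This holds exactly when $\lambda>0$. Indeed, $\varrho(y)-\varrho(x)\ge\frac{\lambda}{N}\sum_m(y_m-x_m)$ for $x\le y$, while $\lambda=0$ gives $\varrho(-e_1)=\varrho(0)$.

All mini-batch examples in \cite{RY}, with rational parameters, have the form \eqref{mb}. The maximum has $\lambda=0$ for $N\ge2$, and so does the Average Value at Risk with tail probability at most $1-1/N$. The mean--semideviation with coefficient $\gamma\le1$ has $\lambda=1-\gamma(N-1)/N>0$. A mixture with weight $1-\gamma$ on the mean has $\lambda\ge1-\gamma$.

\begin{lemma}\label{l:dual}
\textup{(i)} For all $P$ and $v$ there is a distribution $Q$ with $\lambda P\le Q\le NP$ such that $Qv=\sigma(P,v)$ and $Qw\le\sigma(P,w)$ for every $w$.

\textup{(ii)} If $0\le v\le B$ and $|P\{v>t\}-P'\{v>t\}|\le\zeta$ for all $t\in[0,B)$, then $|\sigma(P,v)-\sigma(P',v)|\le NB\zeta$.
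\end{lemma}
\begin{proof}
For each batch choose a maximizer $a$ in \eqref{mb}, and put $Q_j=\Eb\sum_m a_m\one\{j^m=j\}$. Since $\lambda/N\le a_m\le1$, part (i) follows. In (ii), the quantile coupling of the two laws of $v$ has mean absolute difference at most $B\zeta$. Use it independently in each coordinate, and note that $|\varrho(x)-\varrho(y)|\le\sum_m|x_m-y_m|$.
\end{proof}

When $\lambda=0$, rare jumps to better states have no first-order effect on the risk.

\begin{lemma}\label{l:rare}
Let $\lambda=0$ and $0\le v\le2$. Suppose that $P\{i\}\ge1-p$, where $Np\le1/2$, and that $P\{v\ge v(i)+\varDelta\}\ge s$, where $\varDelta>0$. Then
\[
\sigma(P,v)\ge v(i)+s\varDelta/2-N^2p^2 .
\]
\end{lemma}
\begin{proof}
Since $\varrho(-e_1)=0$, a batch with at most one member different from $i$ has risk at least $v(i)$. If that member has value at least $v(i)+\varDelta$, the risk is at least $v(i)+\varDelta/N$, because $\varrho(e_1)\ge1/N$. Such batches have probability at least $Ns(1-p)^{N-1}\ge Ns/2$. Batches with two or more members different from $i$ have probability at most $N^2p^2/2$ and risk at least $v(i)-2$.
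\end{proof}

Let $\psi(x)$ be the mini-batch risk of a Bernoulli variable with mean $x$. It is a polynomial of degree at most $N$ with rational coefficients, and $\psi(0)=0$, $\psi(1)=1$. Moreover,
\begin{equation}\label{psi}
\psi(x')-\psi(x)\ge(x'-x)^N\qquad\text{for }0\le x\le x'\le1 .
\end{equation}
To see this, couple the two batches monotonically. With probability $(x'-x)^N$, one consists of zeros and the other of ones.

\begin{theorem}\label{t:main}
Fix a mapping \eqref{mb}, and consider the local control problem for systems satisfying \eqref{cover}.
\begin{itemize}
\item[\textup{(i)}] If $\varrho$ is strictly monotone, the problem can be solved in polynomial time.
\item[\textup{(ii)}] Suppose that $\varrho$ is not strictly monotone, and that the problem can be solved in polynomial time for $|\Uc|=2$, $\ephi=0$, $\varepsilon=1/5$, and $\delta=1/3$. Then unions of $k$ halfspaces on $\{0,1\}^d$, with integer weights of absolute value at most $W$, are PAC learnable in time polynomial in $d$, $k$, $W$, and the inverse accuracy and confidence parameters.
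\end{itemize}
\end{theorem}

Learning in (ii) is distribution-free, with arbitrary efficiently computable hypotheses. The class contains the DNF formulas with $k$ terms, whose learnability is a question of Valiant \cite{Val}. By complementation, (ii) also covers intersections of halfspaces. Such a learner would contradict the random $K$-SAT assumption of \cite{DSS} and the existence of local pseudorandom generators of every polynomial stretch \cite{DV}. It would also give a polynomial quantum algorithm approximating the shortest vector in an $n$-dimensional lattice within a factor $\tilde O(n^{1.5})$ \cite{KS}.

\section{Control with Strictly Monotone Mappings}\label{s:alg}

We estimate values at a set of \emph{anchor} states and extend them to successors through the features. A linear program can check that this extension does not increase the error \emph{on average}. The risk depends instead on an unknown worst-case distribution. By Lemma~\ref{l:dual}, however, that distribution contains the fraction $\lambda$ of the nominal one. Each jump therefore reduces the unchecked part of the error by a constant factor.

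Set
\[
\eta=\Big\lceil\frac{13NH^2}{\varepsilon}\Big\rceil^{-1},\qquad
L=\Big\lfloor\frac{12CH}{\eta^2}\Big\rfloor+1,\qquad
\zeta=\min\Big\{\frac{\eta}{3NH},\frac{\eta}{4L}\Big\}.
\]
Put $\delta'=\delta/(5\cdot2^bL|\Uc|)$, and let $K$ be the least integer satisfying \eqref{vc}. Then $K\ge H$.

For each pair $(i,u)$, let $\hat P_i(u)$ be the empirical distribution of a \emph{table} of $K$ successors. A table is generated when first needed and is then stored. In the analysis, we regard all tables as drawn in advance. All other samples are fresh. A superscript $\circ$ on a distribution of successors of $i$ means that the mass at $i$ is removed, without renormalization.

\subsection{Feature Envelopes}

For $S\subset\Xc$ and $W:S\to[0,H]$, define
\begin{equation}\label{env}
\begin{split}
\mathcal E_{iu}(W)=\min\big\{\sigma\big(\hat P_i(u),f\big):\ &f\in\Fc,\ f\ge W\text{ on }S,\\
&0\le f\le3H\text{ on }\supp\hat P_i(u)\big\}.
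\end{split}
\end{equation}
This is a linear program with $O(M+K^N)$ variables. The constant $f=H$ is feasible, so $0\le\mathcal E_{iu}(W)\le H$. Starting from $W=0$, iterate
\begin{equation}\label{vi}
W(i)\leftarrow\Big\lfloor\min_u\big\{c(i,u)+\alpha\,\mathcal E_{iu}(W)\big\}\Big\rfloor_\eta,\qquad i\in S,
\end{equation}
where $\lfloor\cdot\rfloor_\eta$ rounds down to a multiple of $\eta$. The operator is monotone and its values lie in $[0,H]$. It therefore reaches a fixed point $W_S$ within $|S|H/\eta+1$ sweeps. By induction on the sweeps, $S\subset S'$ implies $W_S\le W_{S'}$ on $S$.

For any state $i$, put $V_S(i)=W_{S\cup\{i\}}(i)$. Let $\pi(i)$ and $f_i\in\Fc$ be a minimizing control and function at $i$ for the fixed point $W_{S\cup\{i\}}$, with ties broken by a fixed rule. We abbreviate $P_i=P_i(\pi(i))$ and $\hat P_i=\hat P_i(\pi(i))$. The function $V_S$ takes values in $[0,H]\cap\eta\mathbb Z$ and is nondecreasing in $S$. Also,
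\begin{equation}\label{fi}
f_i\ge V_S\ \text{ on }S\cup\{i\},\qquad
V_S(i)\ge c(i,\pi(i))+\alpha\,\sigma(\hat P_i,f_i)-\eta .
\end{equation}

\subsection{The Method}

Assume $\lambda>0$ and put
\[
\kappa=2N/\lambda,\qquad \ell=\lceil\kappa\ln(1/\eta)\rceil,\qquad
J=\lceil\kappa^\ell\eta^{-1}\ln(1/\delta')\rceil .
\]
A \emph{path} consists of a starting state and $\ell$ steps. In a step from $i$, we draw $K$ successors from $P_i$ and move to the first one different from $i$. If there is none, we stay at $i$.

A state $i$ is examined by two tests.
\begin{itemize}
\item \textbf{Test 1.} Maximize $\hat P_i^\circ h$ over all $h\in\Fc$ with $h\le0$ on $S$ and $h\le1$ on $\supp\hat P_i$. The test fails if the value of this linear program exceeds $\eta$.
\item \textbf{Test 2.} Draw $K$ successors $j$ from $P_i$. The test fails if the fraction of them with $f_i(j)<V_S(j)$ exceeds $\eta$.
\end{itemize}

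The method starts with $S=\{i_0\}$ and performs at most $L$ rounds. In each round it generates $J$ independent paths from every anchor $s\in S$. It then tests each distinct state on these paths once. If all tests pass, it returns $\hat v=V_S(i_0)$ and $\hat u=\pi(i_0)$. Otherwise it selects one failed test, at a state $i$, adds $K$ fresh successors from $P_i$ to $S$, and begins the next round.

We always have $|S|\le1+LK$ and $\kappa^\ell\le\kappa\,\eta^{-\kappa\ln\kappa}$. The method thus makes polynomially many simulator calls and solves polynomially many linear programs of polynomial size. Its running time is polynomial.

With the selected failure we associate a pair $(f,Z)$. It is $(-h,0)$ for Test~1, where $h$ is the maximizer, and $(f_i,V_S)$ for Test~2. In both cases $f\ge Z$ on $S$. Call a state $i$ \emph{bad} in the current round if it fails Test~1 or if $P_i\{f_i<V_S\}>2\eta$. Otherwise call it \emph{good}. Given the tables and $S$, this property is not random.

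With probability at least $1-\delta$, all of the following hold.
\begin{itemize}
\item[(a)] For all $i$, $u$, and $f\in\Fc$, the measures $\hat P_i(u)$ and $P_i(u)$ differ by at most $\zeta$ on $\{f>0\}$ and on $\{f>0\}\setminus\{i\}$.
\item[(b)] Each fraction observed in Test~2 is within $\zeta$ of its probability.
\item[(c)] When anchors are added from $P_i$ after a failure with pair $(f,Z)$, every $f'\in\Fc$ with $f'\ge Z$ on the added states satisfies $P_i\{f'<Z\}\le\zeta$.
\item[(d)] In each round and for each anchor, if a path from it contains a bad state with probability greater than $\eta\kappa^{-\ell}$, then one of its $J$ paths does.
\end{itemize}
Statements (a)--(c) follow from \eqref{vc}, and (d) from the choice of $J$. For (b)--(d) we condition on the tables and the past, which determine $V_S$ and $Z$ before the sample is drawn. There are at most $5\cdot2^bL|\Uc|$ individual events, each failing with probability at most $\delta'$. We assume (a)--(d) from now on.

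Let $\bar f$ denote $f\in\Fc$ clipped to $[0,3H]$. By (a), Lemma~\ref{l:dual}(ii), and integration over level sets,
\begin{equation}\label{unif}
\big|\sigma(\hat P_i(u),\bar f)-\sigma(P_i(u),\bar f)\big|\le\eta,\qquad
\big|\hat P_i^\circ(u)\bar f-P_i^\circ(u)\bar f\big|\le\eta .
\end{equation}

\subsection{Termination}

\begin{lemma}\label{l:term}
All tests pass in one of the first $L$ rounds.
\end{lemma}
\begin{proof}
Suppose not. Let the selected failure in round $t$ occur at state $i_t$, with successor distribution $P^t$ and pair $(f^t,Z^t)$. We claim that
\[
P^t\big(\{f^t<Z^t\}\setminus\{i_t\}\big)\ge\eta-\zeta\ge\eta/2 .
\]
For Test~1, the bound $h\le1$ gives $\hat P_{i_t}^\circ\{h>0\}>\eta$, and (a) applies. For Test~2, use (b) and \eqref{fi}.

Let $A_t$ be the set in this display, with the sets $\{f^r<Z^t\}$ removed for all later rounds $r$ whose selected failure is of the same test. For such $r$ we have $f^r\ge Z^r\ge Z^t$ on the anchors added in round $t$. By (c),
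\[
P^t(A_t)\ge\eta/2-L\zeta\ge\eta/4 .
\]
Since $i_t\notin A_t$, condition \eqref{cover} gives $\mu(A_t)\ge\eta/(4C)$.

If $j\in A_t\cap A_r$ for two rounds $t<r$ of the same test, then $Z^r(j)>f^r(j)\ge Z^t(j)$. For Test~1 this is impossible. For Test~2, the numbers $Z^t(j)$ take at most $H/\eta+1$ values. Each state therefore belongs to at most $H/\eta+2\le3H/\eta$ of the sets $A_t$. Summing their measures gives $L\eta/(4C)\le3H/\eta$, contrary to the choice of $L$.
\end{proof}

\subsection{Accuracy}

Let $S$ be the final set of anchors and $V=V_S$. If $\ephi>1/3$, then $\varLambda>H$ and \eqref{goal} is trivial. Assume $\ephi\le1/3$, and take $g\in\Fc$ with $\|g-v^*\|_\infty=\ephi$. By \eqref{dp},
\begin{equation}\label{res}
\Big|g(i)-\min_u\big\{c(i,u)+\alpha\,\sigma(P_i(u),g)\big\}\Big|\le2\ephi,\qquad i\in\Xc .
\end{equation}

\begin{lemma}\label{l:low}
$V\le g+H(2\ephi+\eta)$ on $\Xc$.
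\end{lemma}
\begin{proof}
Put $y=H(2\ephi+\eta)$. Then $0\le g+y\le3H$. If an iterate in \eqref{vi} satisfies $W\le g+y$, then $g+y$ is feasible in \eqref{env}. By \eqref{unif} and \eqref{res}, the next iterate is at most $g+2\ephi+\eta+\alpha y=g+y$. The initial iterate $W=0$ satisfies the bound.
\end{proof}

For the opposite direction, define
\begin{gather*}
e=g-V,\qquad D=\max\Big\{0,\max_{s\in S}e(s)\Big\},\\
\tilde e(i)=c(i,\pi(i))+\alpha\,\sigma(P_i,g)+2\ephi-V(i).
\end{gather*}
By \eqref{res}, $e\le\tilde e$. Also $e\le2H$.

\begin{lemma}\label{l:up}
$\tilde e(s)\le H(2\ephi+13NH\eta)$ for every $s\in S$.
\end{lemma}
\begin{proof}
\emph{Step 1: the error at a good state.} Fix a good state $i$, and write $f=f_i$ and $p=1-P_i\{i\}$. Take the distribution $Q$ from Lemma~\ref{l:dual}(i) for $(P_i,g)$. Since $f=\bar f$ on the table, \eqref{fi} and \eqref{unif} give
\begin{equation}\label{step1}
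\tilde e(i)\le\alpha\,Q(g-\bar f)+2\ephi+2\eta .
\end{equation}
Split $Q=\lambda P_i^\circ+R_i$. The measure $R_i$ is nonnegative, has mass $1-\lambda p$, and satisfies $R_i\le NP_i$.

The function $(g-f-D)/(2H)$ is feasible in Test~1, so $\hat P_i^\circ(g-f-D)\le2H\eta$. Apply \eqref{unif} to $f$, to $g+1$, and to the constant $D+1$. The last two already take values in $[0,3H]$. We obtain
\[
P_i^\circ(g-\bar f)\le pD+2H\eta+3\eta .
\]
Next, $g-\bar f\le e+H\one\{f<V\}$, and $P_i\{f<V\}\le2\eta$. Hence
\[
R_i(g-\bar f)\le R_ie+2NH\eta .
\]
Put
\[
B=\max\{D,\,H(2\ephi+9NH\eta)\},\qquad x=(e-B)_+ .
\]
Then $\lambda pD+R_ie\le B+R_ix$, and \eqref{step1} yields
\begin{equation}\label{key}
\tilde e(i)\le\alpha B+2\ephi+9NH\eta+\alpha R_ix\le B+\alpha R_ix .
\end{equation}
In particular, $x(i)\le\alpha R_ix$ at every good state.

\emph{Step 2: contraction per jump.} For good $i$ and $j\ne i$, define
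\[
G_{ij}=\frac{\alpha R_{ij}}{1-\alpha R_{ii}},
\]
and set all other entries of $G$ to zero. Step~1 implies
\begin{equation}\label{xG}
x\le Gx+2H\one_{\rm bad}.
\end{equation}
Row $i$ of $G$ vanishes if $p=0$. Otherwise, let $r=\sum_{j\ne i}R_{ij}$. Then $1-R_{ii}=\lambda p+r=1-Q\{i\}\le Np$, and so
\[
\sum_jG_{ij}\le\frac{r}{\lambda p+r}\le1-\frac\lambda N .
\]
A path step moves from $i$ to $j\ne i$ with probability
\[
\bar P_{ij}=P_{ij}\,\frac{1-(1-p)^K}{p}\ge\frac{P_{ij}}{p+1/K}.
\]
Since $K\ge H$, we have $1-\alpha R_{ii}\ge\max\{1/H,\lambda p\}\ge\lambda(p+1/K)/2$. Thus $G\le\kappa\bar P$.

\emph{Step 3: the paths.} All tests passed, so by (b) no tested state is bad. In particular, every anchor $s$ is good. By (d), a path from $s$ contains a bad state with probability at most $\eta\kappa^{-\ell}$. The rows of $G$ at bad states vanish. Therefore $(G^t\one_{\rm bad})(s)$ is at most $\kappa^t$ times the probability that the first bad state occurs at step $t$. Iterating \eqref{xG}, we get
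\[
(Gx)(s)\le2H\Big(1-\frac\lambda N\Big)^{\ell}+2H\sum_{t=1}^{\ell-1}(G^t\one_{\rm bad})(s)\le4H\eta .
\]
As $x(s)=0$, we have $\alpha R_sx\le(Gx)(s)$. Now \eqref{key} gives
\begin{equation}\label{close}
\tilde e(s)\le\alpha B+2\ephi+13NH\eta,\qquad s\in S .
\end{equation}
The right side also bounds $D$. Both alternatives in the definition of $B$ therefore give $B\le H(2\ephi+13NH\eta)$. Substitution into \eqref{close} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}\textup{(i)}]
The method runs in polynomial time and, on the event (a)--(d), returns an answer by Lemma~\ref{l:term}. Lemma~\ref{l:low} gives
\[
v^*(i_0)\ge\hat v-\ephi-H(2\ephi+\eta)\ge\hat v-\varLambda .
\]
Lemma~\ref{l:up} gives $q^*(i_0,\hat u)\le\hat v+\tilde e(i_0)\le\hat v+\varLambda$.
\end{proof}

\subsection{Simulator Calls and Restarts}

The following by-product locates the difficulty that arises when $\lambda=0$.

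\begin{theorem}\label{t:calls}
Assume \eqref{cover}. For every mapping \eqref{mb}, the local control problem can be solved with polynomially many simulator calls and unrestricted computation. It can be solved in polynomial time if states can also be drawn from $\mu$.
\end{theorem}
\begin{proof}
Omit the paths and Test~2. Apply Test~1 only at anchors $s$, with objective $\sigma(\hat P_s,h)$ and threshold $N\eta$. This maximization of a convex function reduces to finitely many linear programs. Since $\sigma(\hat P_s,h)\le N\hat P_s\{h>0\}$ and $h(s)\le0$, a failure again gives $\hat P_s^\circ\{h>0\}>\eta$. Lemmas~\ref{l:term} and~\ref{l:low} remain valid. When all tests pass, subadditivity gives
\[
\sigma(\hat P_s,g)-\sigma(\hat P_s,f_s)\le\sigma(\hat P_s,g-f_s)\le D+2NH\eta .
\]
With \eqref{fi} and \eqref{unif}, this implies \eqref{close} with $B=D$, and \eqref{goal} follows as before.

If $\mu$ can be sampled, let $S$ consist of $i_0$ and $K$ draws from $\mu$. With probability at least $1-\delta'$, every $h\in\Fc$ that is nonpositive on $S$ has $\mu\{h>0\}\le\zeta$. Then $\hat P_s\{h>0\}\le(C+1)\zeta\le\eta$ for $s\in S$. All modified tests would pass, so they need not be carried out.
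\end{proof}

\section{A Hard Stopping Problem}\label{s:hard}

\subsection{Description}

Throughout this section $\lambda=0$, and hence $N\ge2$. Given $w\in\{0,1\}^n$, let $\omega(z)$ be the fraction of coordinates in which $z\in\{0,1\}^n$ agrees with $w$. Let $\nu_0,\nu_1$ be distributions on $\{0,1\}^n$ with disjoint supports. We say that they are \emph{separated at level} $\bar\omega\in\{1/n,2/n,\dots,1\}$ if, for some $w$,
\begin{equation}\label{sep}
\omega<\bar\omega\text{ on }\supp\nu_0,\qquad
\omega\le\bar\omega\text{ on }\supp\nu_1,\qquad
\nu_1\{\omega=\bar\omega\}\ge1/n .
\end{equation}
Fix such a pair and such a $w$. For $z\in\supp\nu_y$, define the \emph{label} $y(z)=y$. A \emph{literal} is a pair $a=(r,x)\in\{1,\dots,n\}\times\{0,1\}$. Its truth value is $\tau_a=\one\{w_r=x\}$. Set
\[
\varDelta=\frac1{4n^{N+1}},\qquad p=\frac{\varDelta}{16nN^2},\qquad
\alpha=1-\frac{p^2}4,\qquad c_t=1+t\varDelta-\alpha\psi(\bar\omega)
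\]
for $t=1,\dots,n$. By \eqref{psi}, $n^{-N}\le\psi(\bar\omega)\le1$, so $c_t\in[0,1]$.

The system has an initial state $i_0$, a cost-free absorbing state $\dagger$, the $2n$ literals, and the \emph{chain states} $(a,t,z)$. Here $a$ is a literal, $1\le t\le n$, and $z\in\supp\nu_0\cup\supp\nu_1$. A literal $a_0$ is distinguished. The two controls are \emph{stop} and \emph{continue}.
\begin{itemize}
\item At $i_0$, stopping costs $1/2$ and leads to $\dagger$. Continuing is free and leads to $a_0$.
\item At a literal $a$, stopping costs 1 and leads to $\dagger$. Continuing is free. With probability $p$ it leads to $(a,1,z')$, where $z'\sim\nu_1$. Otherwise the state is unchanged.
\item At $(a,t,z)$, stopping costs $c_t$ and leads to the literal $(r,z_r)$, with $r$ uniformly distributed.
\item At $(a,t,z)$ with $t<n$, continuing is free. With probability $p/2$ it leads to $a$. With probability $p/2$ it leads to $(a,t+1,z')$, where $z'\sim\nu_{y(z)\xi}$ and $\xi\in\{0,1\}$ is a fair coin. Otherwise the state is unchanged.
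\item At $(a,n,z)$, continuing costs $\tau_a\,y(z)$ and leads to $a$.
\end{itemize}
We call this the \emph{true system}. The \emph{null system} is obtained by replacing every $\tau_a$ by zero. The two differ only in the cost of continuing at \emph{critical} states, which are the states $(a,n,z)$ with $y(z)=1$.

Along a nominal path, the label 1 is lost with probability $1/2$ at each level. Under the risk mapping, however, the critical costs keep every true literal at value 1. The literals in turn determine the values of stopping along the chains.

\subsection{The Value Function}

Define $g_t(z)=c_t+\alpha\psi(\omega(z))\in[0,2]$. If $\omega(z)=\bar\omega$, then $y(z)=1$ and $g_t(z)=1+t\varDelta$. Otherwise \eqref{psi} gives
\begin{equation}\label{gap}
g_t(z)\le1+n\varDelta-\alpha n^{-N}\le1-\varDelta .
\end{equation}

\begin{lemma}\label{l:value}
In both systems,
\begin{equation}\label{value}
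\begin{gathered}
v^*(\dagger)=0,\qquad v^*(i_0)=\tau_{a_0}/2,\qquad v^*(a)=\tau_a,\\
v^*(a,t,z)=\tau_a\Big[c_t+\alpha\,\psi\Big(\frac1n\sum_{r=1}^n\tau_{(r,z_r)}\Big)\Big].
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Let $v$ be the function in \eqref{value}. We check that it solves \eqref{dp}. This is immediate at $\dagger$, and at $i_0$ because $\alpha>1/2$.

Suppose $\tau_a=0$. At $a$ and along its chain, continuing is free and leads only to states where $v=0$. Stopping has nonnegative value. The equation therefore holds at these states, which settles the null system.

Suppose $\tau_a=1$. Stopping has value 1 at $a$ and $g_t(z)$ at $(a,t,z)$, and these are the values of $v$. We must show that continuing is no better.

At $(a,n,z)$, continuing has value $y(z)+\alpha$. If $\omega(z)=\bar\omega$, this is $1+\alpha\ge1+n\varDelta$. Otherwise it is at least $\alpha\ge1-\varDelta\ge g_n(z)$.

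At every other state $i$ belonging to $a$, continuing leads with probability at least $p/(4n)$ to a state where $v\ge v(i)+\varDelta$. There are three cases.
\begin{itemize}
\item From $a$, the states $(a,1,z')$ with $\omega(z')=\bar\omega$ are reached with probability at least $p/n$.
\item From $(a,t,z)$ with $\omega(z)=\bar\omega$, the states $(a,t+1,z')$ with $\omega(z')=\bar\omega$ are reached with probability at least $p/(4n)$.
\item From $(a,t,z)$ with $\omega(z)<\bar\omega$, the literal $a$ is reached with probability $p/2$, and \eqref{gap} applies.
\end{itemize}
By Lemma~\ref{l:rare}, the value of continuing is at least
\[
\alpha\Big(v(i)+\frac{p\varDelta}{8n}-N^2p^2\Big)=\alpha\big(v(i)+N^2p^2\big)\ge v(i).
\]
The last inequality uses $(1-\alpha)v(i)\le p^2/2$.
\end{proof}

Each expression in \eqref{value} is a polynomial of degree at most $N+1$ in the $2n$ variables $\tau_a$. Its coefficients can be computed from the state, $n$, $\bar\omega$, and $a_0$, without knowing $w$ or the labels. Take these coefficients, preceded by a constant 1, as the features. Then both systems have the same features, with $\ephi=0$ and $M\le(2n+1)^{N+1}+1$.

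To verify \eqref{cover}, give mass 1 to $\dagger$ and to each literal. Give mass $(\nu_0(z)+\nu_1(z))/2$ to each chain state $(a,t,z)$. This measure dominates all jumps, so we may take $C=2n^2+2n+1$. Thus $M$, $C$, $H$, and $b$ are bounded by polynomials in $n$.

\subsection{Reduction from Learning}

Suppose that the algorithm in Theorem~\ref{t:main}(ii) exists. On the systems above, it runs for at most $T$ steps, where $T$ is a polynomial in $n$. Take $n$ large enough that $2^{1-n}T\le1/12$.

\begin{lemma}\label{l:test}
There is a polynomial-time randomized test that receives $\bar\omega$ and $T$ independent samples from each of two distributions $\nu_0,\nu_1$ on $\{0,1\}^n$. It accepts with probability at least $1/6$ if they are separated at level $\bar\omega$, and with probability at most $1/12$ if $\nu_0=\nu_1$.
\end{lemma}
\begin{proof}
Choose $a_0$ uniformly from $\{(1,0),(1,1)\}$. Run the algorithm for at most $T$ steps, answering its calls by the rules of the null system. Whenever a draw from $\nu_y$ is needed, use the next unused sample from that list. When a chain state first appears, record this $y$ as its label and use it thereafter. Labels are not shown to the algorithm. Accept if a state of level $n$ with label 1 appears.

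Suppose the distributions are separated. The simulation of the null system is then exact. With probability $1/2$, the chosen literal $a_0$ is true; condition on this event. The true system has $v^*(i_0)=1/2$, and the null system has $v^*(i_0)=0$. No output is accurate within $1/5$ for both. Each run is correct with probability at least $2/3$, and the two runs can be coupled to agree until a critical state appears. A critical state therefore appears with probability at least $1/3$.

Suppose $\nu_0=\nu_1$. Every new vector $z'$ then has the same conditional distribution, whatever the labels are. The states seen by the algorithm are consequently independent of the coins $\xi$. Condition on these states and on the calls that produced them. Trace a state of level $n$ back to level 1 through the calls at which it and its ancestors first appeared. Its label is the product of $n-1$ distinct fair coins. At most $T$ states are generated, so the test accepts with probability at most $2^{1-n}T$.
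\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}\textup{(ii)}]
Consider a union of $k$ halfspaces as in the theorem, and an arbitrary distribution of examples in which both labels have positive probability.

\emph{Step 1: encoding.} The positive set is a union of at most $3kdW$ slices $\{x:\langle m,x\rangle=\beta\}$, with integers $|m_r|\le W$ and $|\beta|\le dW$. One of these slices has conditional probability at least $1/(3kdW)$ given a positive label, and it contains no negative example. For this slice, write
\[
(\langle m,x\rangle-\beta)^2=\beta^2+\sum_{r,s=1}^d\gamma_{rs}x_rx_s ,
\]
with integers $|\gamma_{rs}|\le3dW^2$. Choose $B=3kdW^2$, increased if necessary so that $n=2Bd^2$ satisfies $2^{1-n}T\le1/12$. Encode $x$ by the vector $z(x)\in\{0,1\}^n$ in which each bit $x_rx_s$ is repeated $2B$ times. This encoding is injective and does not depend on the slice.

Let the block $(r,s)$ of $w$ contain $B+\gamma_{rs}$ zeros and $B-\gamma_{rs}$ ones. That block contributes $B-\gamma_{rs}+2\gamma_{rs}x_rx_s$ to the Hamming distance between $z(x)$ and $w$. The distance is therefore
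\[
t_0+2(\langle m,x\rangle-\beta)^2
\]
for a constant $t_0$. The value $t_0$ is attained on the slice and exceeded on negative examples, so $0\le t_0<n$. Hence the distributions $\nu_0,\nu_1$ of encoded negative and positive examples satisfy \eqref{sep} with $\bar\omega=1-t_0/n$.

\emph{Step 2: a weak hypothesis.} Guess $\bar\omega$ uniformly among its $n$ possible values, and choose $t$ uniformly from $\{1,\dots,T\}$. Fill the list for $\nu_0$ in Lemma~\ref{l:test} with samples from $\nu_0$. In the list for $\nu_1$, fill the positions before $t$ from $\nu_1$ and those after $t$ from $\nu_0$. Fix the internal randomness of the test. Its decision is then a Boolean function $\chi$ of the vector placed in position $t$.

For the correct $\bar\omega$, a telescoping sum over $t$ shows that
\[
\Eb\big[\nu_1\{\chi=1\}-\nu_0\{\chi=1\}\big]\ge\frac1{12T}.
\]
Thus the difference in brackets is at least $1/(24T)$ with probability at least $1/(24Tn)$, counting the guess of $\bar\omega$.

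Put $\gamma=1/(200T)$. If the probability of a positive label differs from $1/2$ by more than $\gamma$, a constant hypothesis has accuracy at least $1/2+\gamma$. This also covers the case in which only one label occurs. Otherwise $\nu_0$ and $\nu_1$ can be sampled efficiently by rejection, and a function $\chi$ with the above advantage has accuracy at least
\[
\frac12+\frac1{48T}-\gamma\ge\frac12+\gamma .
\]
Generate polynomially many functions $\chi$, with a polynomial cutoff on rejection sampling. Add the two constants, and select the best candidate on a fresh sample. With any prescribed confidence, this produces a hypothesis of accuracy at least $1/2+\gamma/2$.

We have obtained a polynomial-time weak learner with inverse-polynomial advantage for every distribution. By Schapire's theorem \cite{Sc}, such a learner can be converted into a polynomial-time PAC learner.
\end{proof}

\begin{remark}
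Part (ii) also holds if the algorithm returns only a control $\hat u$ with $q^*(i_0,\hat u)\le v^*(i_0)+2/5$. It must stop in the true system when $a_0$ is true, and continue in the null system. The proof of Lemma~\ref{l:test} is otherwise unchanged.
\end{remark}

\begin{remark}
The dichotomy extends to the ordinary mapping $(1-\gamma)\Eb+\gamma\,\mathrm{AVaR}_\beta$, with fixed rational $\gamma\in[0,1]$ and tail probability $\beta\in(0,1)$.

For $\gamma<1$, Lemma~\ref{l:dual} holds with $\lambda=1-\gamma$ and $N=\lceil1/\beta\rceil$, and \eqref{env} is a linear program. Section~\ref{s:alg} applies unchanged.

For $\gamma=1$, use the construction with $N=2$ and $n$ so large that $p\le1-\beta$. The conclusion of Lemma~\ref{l:rare} holds because the distribution conditioned on $\{v\ge v(i)\}$ has density at most $1/\beta$. Let stopping at a chain state lead to $\dagger$ with probability $1-\beta$, and to the random literal otherwise. The role of $\psi$ is then played by $\psi(x)=x$, and the rest of the proof is the same.
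\end{remark}

\section{Conclusion}

For fixed polyhedral mini-batch mappings, covered jumps, and features that approximate the optimal value function, we have shown the following.
\begin{itemize}
\item Strict monotonicity of the base measure makes the local control problem polynomial for every discount factor. Any fixed positive weight on the expected value is enough.
\item Without strict monotonicity, the problem is at least as hard as learning DNF formulas, although polynomially many simulator calls suffice.
\item Restarts from the covering distribution remove this obstacle. This agrees with the benefit of training on random configurations reported in \cite{RY}, although their robot model, with its deterministic moves, does not have a small coverage constant.
\end{itemize}
Two questions remain open. The degree of our polynomial grows as $\lambda$ tends to zero, and we do not know the best dependence. Also, the hard systems use self-transitions in an essential way. The algorithm applies if \eqref{cover} is required for $j=i$ as well, but we have not proved hardness under that stronger condition.

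\end{document}
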